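# Discretely exact shear-speed derivatives at the fluid limit of the elastic-acoustic wave equation discretized by the discontinuous Galerkin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the derivative of a seismogram cost functional with respect to the shear speed $\varepsilon$ of a medium that is a fluid, or nearly one. We ask whether the discretely exact derivative of the upwind discontinuous Galerkin (dG) method can be accurate when the shear waves are not resolved. We consider two homogeneous media with a smooth interface, piecewise smooth sources and receivers, quasi-uniform meshes, exact quadrature and continuous time. At $\varepsilon=0$ the true one-sided derivative is an interface integral of the state slip times the adjoint slip. The discrete derivative consists of face terms only, and these converge to that integral. For a flat interface, the behavior for $\varepsilon>0$ depends on the shape of the elements. On meshes extruded from the interface, the derivative converges with order one in the mesh size $h$, uniformly down to $\varepsilon=0$, and this order is sharp for every polynomial degree $N\ge1$. On every shape-regular family of simplicial meshes, uniform convergence fails for suitable costs.

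**Keywords:** Discontinuous Galerkin · Discrete adjoints · Elastic wave equation · Fluid limit · Boundary layers

## 1 Introduction

The upwind dG method of [2] treats a fluid as an elastic medium with shear speed zero. An inversion based on it can therefore ask whether a region is liquid or slightly rigid. The answer depends on the derivative of the cost at and near the bound $c_s=0$. No fixed mesh resolves the state equation there, since the shear wavelength tends to zero with $c_s$.

Wilcox, Stadler, Bui-Thanh and Ghattas [1] derived the discretely exact gradient of this method. It contains face terms that have no counterpart in the continuous gradient, and which they identify as being of the size of the discretization error. In a fluid, both their shear-speed formula and the usual continuous formula evaluate to zero. We ask what the derivative really is in this limit, and whether the discrete gradient finds it.

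*Related work:* Convergence of the scheme for fixed materials is proved in [3]. Adjoint methods for related dG schemes are developed in [4, 5], and differentiability of the elastic forward map for shear moduli bounded away from zero is shown in [6]. Locking-free estimates such as [7, 8] are uniform as $\lambda\to\infty$, but they involve norms of the solution that blow up in the limit studied here.

That weak rigidity can act at first order in the shear speed is known for layered sediments [9]. The mechanism resembles that of viscous acoustic boundary layers [10, 11], and our Lemma 1 adapts the divergence-free corrector used for those in [10]. The dependence of a singular limit of upwind dG on the element type is familiar from radiative transfer [12]. We also use the standard upwind error argument [13] and the duality representation of output errors [14]. We know of no earlier convergence result for discrete gradients at the fluid limit.

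*Contributions:* In the setting of Section 2 we prove the following.

- The cost has a one-sided derivative at the fluid, given by an integral over the interface (Theorem 1).
- At the fluid, the face terms make up the entire discrete derivative, and they converge to this integral (Theorem 2).
- For a flat interface and extruded meshes, such as Cartesian ones, the derivative error is $O(h)$ uniformly in $\varepsilon$. The order is sharp for every degree (Theorem 3).
- For a flat interface and simplicial meshes, there are costs for which the error does not tend to zero when $\varepsilon$ is a small multiple of $h$ (Theorem 4).
- For the distributed cost used in the tests of [1], the discrete derivative at the fluid misses an explicit nonnegative term, even as $h\to0$ (Proposition 5).

*Limitations:* The two media are homogeneous and fill $\mathbb R^d$, and we vary the constant shear speed of one of them. We do not treat underintegration, time stepping or point sources, and we report no computations.

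*Organization:* Section 2 gives the problem, its derivative and its discretization. Section 3 treats three classes of meshes, Section 4 treats the distributed cost, and Section 5 concludes.

## 2 Cost functionals subject to the elastic wave equation near a fluid

### 2.1 Problem formulation

Let $d\in\{2,3\}$. Let $\Sigma$ be a hyperplane or a smooth closed hypersurface that divides $\mathbb R^d$ into $\Omega^-$ and $\Omega^+$, with normal $n$ pointing into $\Omega^+$. The region $\Omega^+$ is a fixed homogeneous isotropic solid with shear impedance $z=\rho c_s>0$. In $\Omega^-$ we choose units such that
$$\rho=1,\qquad c_p=1,\qquad c_s=\varepsilon\in[0,\tfrac12].$$
There $\mu=\varepsilon^2$ and $\lambda=1-2\varepsilon^2$, and the bulk modulus is $\kappa_\varepsilon=1-2(1-1/d)\varepsilon^2$. With $\nabla^s=\operatorname{sym}\nabla$, the state $q=(v,\sigma)$ solves
$$\rho\,\partial_tv-\operatorname{div}\sigma=\varphi(t)f,\qquad \partial_t\sigma=\mathsf C\nabla^sv,\qquad q|_{t=0}=0. \tag{1}$$
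For $\varepsilon>0$, both $v$ and $\sigma n$ are continuous across $\Sigma$. For $\varepsilon=0$ we have $\sigma=\pi I$ in $\Omega^-$, and only $v\cdot n$ and $\sigma n$ are continuous. The tangential field $[v]=v^--v^+$ is then called the *slip*.

Let $\mathcal D$ be the space of real vector fields that lie in $H^k(\Omega^\pm)$ for all $k$. We assume $\varphi\in C_c^\infty(0,\infty)$ and $f,g_1,\dots,g_m\in\mathcal D$. The seismograms and the cost are
$$u_k(t)=(v(t),g_k),\qquad \mathcal J(\varepsilon)=\int_0^Tj(t,u(t))\,dt, \tag{2}$$
where $j$ is smooth and vanishes for $t$ near $T$.

Let $\check q$ solve (1) with the force $\sum_k\partial_{u_k}j(T-t,u(T-t))\,g_k$. The adjoint state is $p=(w,\tau)=-\check q(T-t)$. It agrees with that of [1, Section 3.4], where $-\tau$ is written $\mathsf CH$.

The pairings $(\cdot,\cdot)$ on volumes and $\langle\cdot,\cdot\rangle$ on faces are bilinear. We write $\|\cdot\|_-$ for the norm of $L^2(\Omega^-)$, and the subscript $\parallel$ denotes the part of a vector tangential to a face. Derivatives at $\varepsilon=0$ are one-sided.

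### 2.2 Reduction to a transfer function

In the proofs, unless time is displayed, $q=(v,\sigma)$ solves
$$s\rho v-\operatorname{div}\sigma=f,\qquad s\sigma=\mathsf C\nabla^sv,\qquad \operatorname{Re}s\ge1,$$
and we set $F(\varepsilon)=(v,f)$. The Laplace transform of $u_k$ is $\hat\varphi(s)(v,g_k)$. Since $(v,g)$ is symmetric and bilinear in $f$ and $g$, polarization reduces its study to that of $F$. The same will hold for the discrete quantities $\mathcal J_h$ and $F_h$.

We write $X\lesssim Y$, or $X=O(Y)$, if $|X|\le C|s|^MY$ with $C$ and $M$ independent of $s,\varepsilon,h$. The constants are uniform for $f$ in bounded subsets of $\mathcal D$. Since $\hat\varphi$ decays rapidly, inversion along $\operatorname{Re}s=1$ turns such a bound into the bound $Ce^tY$ in time. Upper bounds for $F$ and $F'=\partial_\varepsilon F$ and their errors thus pass to the seismograms, and by the chain rule to $\mathcal J'$.

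For lower bounds we take one receiver $g_1=f$, a real $s_0\ge2$, and
$$j(t,u)=c_T(t)e^{-s_0t}u, \tag{3}$$
where $0\le c_T\le1$ is a cutoff equal to one on $[0,T-1]$. If $|F_h'-F'|\lesssim Y$, then
$$\mathcal J_h'-\mathcal J'=\hat\varphi(s_0)\,(F_h'-F')\big|_{s=s_0}+O(e^{-T}Y), \tag{4}$$
with a constant independent of $T$.

We also allow complex $\varepsilon$ in the sector
$$S=\{0<|\varepsilon|<2/3,\ |\arg\varepsilon|<c_0/|s|\}.$$
For small $c_0$, each $\zeta\in\{\varepsilon^{-1},\varepsilon^{\pm2},\kappa_\varepsilon^{\pm1}\}$ satisfies
$$\operatorname{Re}(s\zeta)\ge|\zeta|/2,\qquad \operatorname{Re}(\zeta/s)\ge|\zeta|/(2|s|^2). \tag{5}$$
Every $\varepsilon\in(0,\frac12]$ is the center of a disc in $S$ of radius $c\varepsilon/|s|$. By Cauchy's estimate, a bound on $S$ for a holomorphic function can therefore be differentiated at the cost of a factor $1/\varepsilon$.

### 2.3 Infinite-dimensional derivative

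The velocity $v_\varepsilon$ satisfies
$$\alpha_\varepsilon(v_\varepsilon,w):=s(\rho v_\varepsilon,w)+s^{-1}(\mathsf C\nabla^sv_\varepsilon,\nabla^sw)=(f,w).$$
The space is $H^1(\mathbb R^d)$ if $\varepsilon\in S$, and $V_0=\{w\in H(\operatorname{div};\mathbb R^d):w|_{\Omega^+}\in H^1\}$ if $\varepsilon=0$. By (5) and Korn's inequality,
$$\|w\|_\varepsilon^2:=\|w\|_-^2+\|w\|^2_{H^1(\Omega^+)}+\|\operatorname{div}w\|_-^2+|\varepsilon|^2\|\nabla^sw\|_-^2\lesssim\operatorname{Re}\alpha_\varepsilon(w,\bar w). \tag{6}$$
Hence the problem is well posed, and $F$ is holomorphic on $S$.

The solution $q_0$ for $\varepsilon=0$ satisfies $\|q_0\|_{H^k(\Omega^\pm)}\lesssim1$ for all $k$. Indeed, $\Delta\pi-s^2\pi=-\operatorname{div}f$ in $\Omega^-$ with $\partial_n\pi=(sv^+-f^-)\cdot n$, and the solid solves an elliptic problem with traction $\pi n$. One applies Neumann regularity to the two sides in turn. The same argument works if a tangential traction belonging to every $H^k(\Sigma)$ is prescribed on the solid.

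Let $\beta=[v_0]$. In $\Omega^-$, let $r$ be the distance to $\Sigma$, and put $\nu=\nabla r$ and $E=e^{-sr/\varepsilon}$. Let $\tilde\beta$ be the extension of $\beta$ that is constant along normals, smoothly cut off outside a collar of $\Sigma$. We set $\tilde\beta=0$ and $E=0$ in $\Omega^+$.

**Lemma 1.** *For $\varepsilon\in S$,*
$$\|v_\varepsilon-v_0+\tilde\beta E\|\lesssim|\varepsilon|,\qquad F(\varepsilon)=F(0)-\varepsilon\langle\beta,\beta\rangle_\Sigma+O(|\varepsilon|^2).$$

*Proof.* Let $W=\tilde\beta\otimes\nu-\nu\otimes\tilde\beta$. Define $b=0$ in $\Omega^+$ and
$$b=\frac\varepsilon s\operatorname{div}\big((E-1)W\big)=-\tilde\beta E+\frac\varepsilon s(E-1)\operatorname{div}W\quad\text{in }\Omega^-.$$
Since $W$ is antisymmetric, $\operatorname{div}b=0$. Moreover $b^-=-\beta$ on $\Sigma$. Thus $b\in V_0$, $\alpha_0(b,\cdot)=s(b,\cdot)$, and $\tilde v=v_0+b\in H^1(\mathbb R^d)$. In $\Omega^-$,
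$$\nabla^sb=\frac s\varepsilon E\operatorname{sym}(\tilde\beta\otimes\nu)+\mathcal R,\qquad|\mathcal R|\le C(|\tilde\beta|+|\nabla\tilde\beta|+|\nabla^2\tilde\beta|).$$
We also have
$$(\alpha_\varepsilon-\alpha_0)(v,w)=\frac{2\varepsilon^2}s\int_{\Omega^-}(\nabla^sv:\nabla^sw-\operatorname{div}v\operatorname{div}w).$$
It follows that, for $w\in H^1$,
$$\alpha_\varepsilon(\tilde v,w)-(f,w)=-s(\tilde\beta E,w)+2\varepsilon(E\operatorname{sym}(\tilde\beta\otimes\nu),\nabla w)+O(|\varepsilon|\|w\|_\varepsilon).$$
Integration by parts turns the second term into $s(\tilde\beta E,w)-\varepsilon\langle\beta,w\rangle_\Sigma+O(|\varepsilon|\|w\|)$. The trace of $w$ is controlled from the solid side, so the residual is $O(|\varepsilon|\|w\|_\varepsilon)$. By (6), $\|v_\varepsilon-\tilde v\|_\varepsilon\lesssim|\varepsilon|$, which proves the first claim.

By symmetry of the forms,
$$\begin{aligned}F(\varepsilon)&=2(f,\tilde v)-\alpha_\varepsilon(\tilde v,\tilde v)+\alpha_\varepsilon(v_\varepsilon-\tilde v,v_\varepsilon-\tilde v)\\&=F(0)-s(b,b)-(\alpha_\varepsilon-\alpha_0)(\tilde v,\tilde v)+O(|\varepsilon|^2).\end{aligned}$$
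Since $|E|\le e^{-r/(2|\varepsilon|)}$, integrals over the collar satisfy $\int|Ea_1a_2|\lesssim|\varepsilon|\|a_1\|_{H^1}\|a_2\|_{H^1}$. Also $\operatorname{sym}(\tilde\beta\otimes\nu):\operatorname{sym}(\tilde\beta\otimes\nu)=\frac12\tilde\beta\cdot\tilde\beta$. Hence each of the two subtracted terms equals
$$s(\tilde\beta E,\tilde\beta E)+O(|\varepsilon|^2)=\tfrac\varepsilon2\langle\beta,\beta\rangle_\Sigma+O(|\varepsilon|^2).\qquad\square$$

**Theorem 1.** *The cost (2) belongs to $C^1[0,\frac12]$ and satisfies $|\mathcal J'(\varepsilon)-\mathcal J'(0)|\le C\varepsilon$. With the state and adjoint velocities at $\varepsilon=0$,*
$$\mathcal J'(0)=\int_0^T\!\!\int_\Sigma[v]\cdot[w]\,dx\,dt. \tag{7}$$

*Proof.* Lemma 1 and Cauchy's estimate give
$$|F'(\varepsilon)+\langle\beta,\beta\rangle_\Sigma|\lesssim\varepsilon. \tag{8}$$
By polarization, $\partial_\varepsilon\hat u_k=-\hat\varphi\,\langle\beta_f,\beta_{g_k}\rangle_\Sigma$ at $\varepsilon=0$, where $\beta_g$ is the slip caused by the force $g$. This product is a convolution in time. Inserting it into $\mathcal J'=\int_0^T\nabla_uj\cdot\partial_\varepsilon u\,dt$ and transposing the convolution gives (7). $\square$

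*Remark 1.* In physical units, (7) carries a factor $\rho^-$. The slip radiates a shear wave into $\Omega^-$, which exerts a drag of size $\rho^-c_s[v]$. The effect is therefore of first order in $c_s$, although (1) contains only $c_s^2$.

### 2.4 Discontinuous Galerkin discretization

Our meshes are conforming, shape-regular, quasi-uniform and fitted to $\Sigma$, with $h\le\frac12$. Each element $K$ carries the polynomials $\mathbb P_N$ of a fixed degree $N\ge1$, or, on affine boxes and prisms, the tensor-product space. Along a curved interface we use $\mathbb P_N$ in physical coordinates, and assume that the usual trace, inverse and approximation inequalities hold uniformly.

Let $V_h\subset L^2$ be the resulting space of pairs $(v,\sigma)$, and let $P$ be the $L^2$-projection onto it. We denote by $\mathcal F$ the union of all faces, by $\mathcal F^-$ the union of those inside $\Omega^-$, and by $\nabla_h$ the elementwise gradient.

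On a face, $[\cdot]=(\cdot)^--(\cdot)^+$, and $n$ points away from the side "$-$". Set
$$Z=\rho c_p\,n\otimes n+\rho c_s(I-n\otimes n),\qquad R=(Z^-+Z^+)^{-1},\qquad H=RZ^-Z^+ .$$
In stress variables, and with the sign of the stress test function reversed, the scheme of [1, 2] reads $a(q_h,p)=(f,w)$ for all $p=(w,\tau)\in V_h$, where
$$a(q,p)=\sum_K(s\rho v-\operatorname{div}\sigma,w)_K-(s\mathsf C^{-1}\sigma-\nabla^sv,\tau)_K+\langle v-v^\dagger,Zw-\tau n\rangle_{\partial K}. \tag{9}$$
Here $v-v^\dagger=R([\sigma]n+Z^+[v])$, with $K$ as the side "$-$". For $\varepsilon=0$, stresses in $\Omega^-$ are multiples of $I$, and the tangential terms on $\mathcal F^-$ are absent. We put $F_h=(v_h,f)$, and define $\mathcal J_h$ by (2) with the corresponding semidiscrete solution.

By (9), the exact solution satisfies $a(q,p)=(f,w)$ for all elementwise $H^1$ pairs $p$. Adding the two contributions on each face shows that $a$ is symmetric:
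$$a(q,p)=s(\rho v,w)-s(\mathsf C^{-1}\sigma,\tau)+G(\sigma,w)+G(\tau,v)+\langle H[v],[w]\rangle_{\mathcal F}-\langle R[\sigma]n,[\tau]n\rangle_{\mathcal F}, \tag{10}$$
where
$$\begin{aligned}G(\sigma,w)&=(\sigma,\nabla_h^sw)-\langle R(Z^+\sigma^-+Z^-\sigma^+)n,[w]\rangle_{\mathcal F}\\&=-(\operatorname{div}_h\sigma,w)+\langle[\sigma]n,R(Z^-w^-+Z^+w^+)\rangle_{\mathcal F}.\end{aligned}$$
For $\varepsilon\in S\cup\{0\}$ we have
$$|||p|||^2:=\|p\|^2+|\varepsilon|^{-2}\|\operatorname{dev}\tau\|_-^2+\||H|^{1/2}[w]\|^2_{\mathcal F}+\||R|^{1/2}[\tau]n\|^2_{\mathcal F}\le C\operatorname{Re}a(p,(\bar w,-\bar\tau)), \tag{11}$$
with the second term omitted if $\varepsilon=0$. Indeed, (5) handles the mass terms. The expression $G(\tau,\bar w)-G(\bar\tau,w)$ is imaginary, except for the effect of the complex tangential weight $\varepsilon/(z+\varepsilon)$ on $\Sigma$. That effect is at most $Cc_0|\varepsilon|\int_\Sigma|[\tau]n||[w]|$, and the jump terms absorb it. In particular, $F_h$ is holomorphic on $S$.

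Write $\|\eta\|_{1,h}=\|\eta\|+h\|\nabla_h\eta\|$.

**Lemma 2.** *Let $\varepsilon\in S\cup\{0\}$, and let $\eta=(v_\eta,\sigma_\eta)$ satisfy*
$$P\eta=0,\qquad\|\eta\|_{1,h}\lesssim h^2,\qquad\|1_{\Omega^-}\operatorname{dev}\sigma_\eta\|_{1,h}\lesssim|\varepsilon|^{1/2}h^2 .$$
*Then $|a(\eta,p)|\lesssim h^{3/2}|||p|||$ for all $p\in V_h$.*

*Proof.* Use the first expression for $G(\sigma_\eta,w)$ and the second for $G(\tau,v_\eta)$. All volume terms in (10) then vanish. Each face term pairs a trace of $\eta$, of norm $O(h^{3/2})$, with a jump of $p$.

The only jump with a small weight in (11) is $[w]_\parallel$ on $\Sigma\cup\mathcal F^-$. It is multiplied by $O(|\varepsilon||\eta|)$ and by traces of $\operatorname{dev}\sigma_\eta$ from $\Omega^-$. The only large weight is the tangential value $1/(2\varepsilon)$ of $R$ on $\mathcal F^-$, and it acts only on deviators. The last hypothesis covers both cases. $\square$

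For $\varepsilon=0$, Lemma 2 with $\eta=q_0-Pq_0$, together with (11) and inverse inequalities, gives
$$\|q_0-q_h\|_{1,h}\lesssim h^{3/2},\qquad\|(q_0-q_h)^\pm\|_{\mathcal F}\lesssim h. \tag{12}$$

## 3 Discrete derivatives on three classes of meshes

### 3.1 General meshes

Define the numerical slip on $\Sigma$ by $\mathsf b(q)=[v]_\parallel-z^{-1}(\sigma^+n)_\parallel$. Note that $\mathsf b(q_0)=\beta$.

**Theorem 2.** *On the meshes of Section 2.4, $\mathcal J_h$ is smooth on $[0,\frac12]$. With the discrete state and adjoint at $\varepsilon=0$,*
$$\mathcal J_h'(0)=\int_0^T\Big(\langle\mathsf b(q_h),\mathsf b(p_h)\rangle_\Sigma+\tfrac12\langle[v_h]_\parallel,[w_h]_\parallel\rangle_{\mathcal F^-}\Big)dt. \tag{13}$$
*Moreover, $|\mathcal J_h'(\varepsilon)-\mathcal J'(\varepsilon)|\le C(h+\varepsilon/h)$ for $0\le\varepsilon\le h$.*

*Proof.* In $\Omega^-$ write $\sigma=\pi I+\varepsilon\xi$ and $\tau=\pi'I+\varepsilon\xi'$, with $\xi,\xi'$ trace-free. In the unknowns $U=(v,\sigma|_{\Omega^+},\pi,\xi)$, equipped with the $L^2$ norm, (10) defines a symmetric operator $\mathcal A_\varepsilon$.

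The stress mass term in $\Omega^-$ becomes $-s\kappa_\varepsilon^{-1}(\pi,\pi')-\frac s2(\xi,\xi')$, and the tangential stress penalty on $\mathcal F^-$ has coefficient $\varepsilon/2$. Thus $\mathcal A_\varepsilon$ is smooth on $[0,\frac12]$, and (11) and inverse inequalities give
$$\|\mathcal A_\varepsilon^{-1}\|\le C,\qquad\|\partial_\varepsilon^k\mathcal A_\varepsilon\|\lesssim h^{-1}.$$
The operator $\mathcal A_0$ is the direct sum of the fluid-solid scheme and multiplication of $\xi$ by $-s/2$.

Let $U_0$ be the discrete solution at $\varepsilon=0$, which has $\xi=0$, and set $\ell(\varepsilon)=\varepsilon^{-1}(\mathcal A_\varepsilon-\mathcal A_0)U_0$. For the test vector $U'$ corresponding to $p$, (10) gives
$$\begin{aligned}(\ell,U')={}&\frac z{z+\varepsilon}\langle\mathsf b(q_h),\mathsf b(p)-\xi'n\rangle_\Sigma+\tfrac12\langle[v_h]_\parallel,[w]_\parallel\rangle_{\mathcal F^-}\\&-s\,\frac{\kappa_\varepsilon^{-1}-1}\varepsilon(\pi_h,\pi')+\ell_0(\xi').\end{aligned} \tag{14}$$
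The functional $\ell_0$ does not depend on $\varepsilon$. It consists of $(\xi',\nabla^s_hv_h)$ and of face terms pairing $\xi'$ with those jumps of $q_h$ that vanish for $q_0$. By (12), $\ell=\frac z{z+\varepsilon}L+O(1)$, where
$$(L,U')=\langle\beta,\mathsf b(p)-\xi'n\rangle_\Sigma,\qquad\|L\|\lesssim h^{-1/2}. \tag{15}$$
The $\varepsilon$-derivatives of the remainder are also $O(1)$.

Since $U_\varepsilon=U_0-\varepsilon\mathcal A_\varepsilon^{-1}\ell$, symmetry yields
$$F_h(\varepsilon)=F_h(0)-\varepsilon(\ell,U_0)+\varepsilon^2(\ell,\mathcal A_\varepsilon^{-1}\ell).$$
Hence
$$F_h'(0)=-\langle\mathsf b(q_h),\mathsf b(q_h)\rangle_\Sigma-\tfrac12\langle[v_h]_\parallel,[v_h]_\parallel\rangle_{\mathcal F^-}=-\langle\beta,\beta\rangle_\Sigma+O(h).$$
The first equality gives (13), as in the proof of Theorem 1.

By (14), $(\ell,U_0)$ and its derivatives are $O(1)$. The $k$-th derivative of $(\ell,\mathcal A_\varepsilon^{-1}\ell)$ is $O(h^{-1-k})$. Therefore
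$$F_h''(0)=2(L,\mathcal A_0^{-1}L)+O(h^{-1/2}),\qquad|F_h''|+h|F_h'''|\lesssim h^{-1}\ \text{ on }[0,h]. \tag{16}$$
Together with (8), this proves
$$|F_h'(\varepsilon)-F'(\varepsilon)|\lesssim h+\varepsilon/h,\qquad0\le\varepsilon\le h.\qquad\square \tag{17}$$

*Remark 2.* Formula (13) is the limit as $\varepsilon\downarrow0$ of the two terms with the factor $k_1^2$ in the face density $g_s$ of [1, Section 3.4]. All other terms of that gradient are $O(\varepsilon)$ on a fixed mesh. Dropping the jump terms therefore loses the whole derivative in this limit. The convention $k_1=0$ in a fluid is correct for the state equation, but it should not be used in the gradient.

*Remark 3.* Suppose that the flux uses the shear impedance $\vartheta\varepsilon$ in $\Omega^-$, with $\vartheta>0$. The scheme remains stable, consistent and adjoint consistent, and it is unchanged at $\varepsilon=0$. The same computation, however, multiplies (13) by $\vartheta$. Unless $\mathcal J'(0)=0$, only the exact upwind value $\vartheta=1$ gives the correct limit.

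### 3.2 Extruded meshes

We now write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and let $\Omega^-=\{y>0\}$. A mesh is *extruded* if its elements in $\Omega^-$ are the products $K'\times I_j$, with tensor-product polynomial spaces. Here $K'$ runs over a mesh of $\Sigma$, and $I_j=(y_j,y_{j+1})$ with $0=y_0<y_1<\cdots$.

**Theorem 3.** *For a flat interface and extruded meshes as in Section 2.4,*
$$\sup_{0\le\varepsilon\le1/2}|\mathcal J_h'(\varepsilon)-\mathcal J'(\varepsilon)|\le Ch .$$
*If the slip at $\varepsilon=0$ satisfies $\operatorname{div}_x[v]\not\equiv0$ on $\Sigma\times(0,\infty)$, then for every $N\ge1$ there is a cost (3) for which the supremum is at least $ch$, with $c>0$, for all small $h$.*

We first separate the shear wave from the solution. Vectors are split into blocks $v_x,v_y$, and stresses into $\sigma_{xx},\sigma_{xy},\sigma_{yy}$. Given a tangential field $B(x)$, let $\gamma=(\varepsilon/s)\operatorname{div}B$, and let $Q(x)$ be the pair with
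$$v_x=B,\qquad v_y=\gamma,\qquad\sigma_{xy}=-\varepsilon B,\qquad\sigma_{xx}=0,\qquad\sigma_{yy}=0 .$$

**Lemma 3.** *For $\varepsilon\in S$ there is a field $B$, with $\|B\|_{H^k}\lesssim1$ for all $k$, such that $q^r=q-QE$ satisfies*
$$\|q^r\|_{H^2(\Omega^\pm)}+\|\sigma^r_{xy}/\varepsilon\|_{H^2(\Omega^-)}\lesssim1,\qquad\|\sigma_{xx}-\sigma_{yy}I\|_{H^k(\Omega^-)}\lesssim|\varepsilon|^{5/2-k}\quad(k=1,2).$$
*For fixed $s$, $B\to-\beta$ in $L^2(\Sigma)$ as $\varepsilon\to0$.*

*Proof.* Derivatives in $x$ commute with the problem, so (6) bounds all of them. In the solid, the equations then bound all Sobolev norms. In $\Omega^-$, say that a function is in $X^k$ if its derivatives $\partial_x^\alpha\partial_y^i$ are $O(1)$ in $L^2$ for all $\alpha$ and all $i\le k$. Thus $v,\sigma,\sigma_{xy}/\varepsilon\in X^0$. The equations are
$$\partial_y\sigma_{xy}=sv_x-\operatorname{div}_x\sigma_{xx}-f_x,\qquad\partial_y\sigma_{yy}=sv_y-\operatorname{div}_x\sigma_{xy}-f_y,$$
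$$\varepsilon^2\partial_yv_x=s\sigma_{xy}-\varepsilon^2\nabla_xv_y,\qquad\partial_yv_y=s\sigma_{yy}-\lambda\operatorname{div}_xv_x,$$
$$\sigma_{xx}-\sigma_{yy}I=\frac{2\varepsilon^2}s\big(\nabla_x^sv_x+(\lambda\operatorname{div}_xv_x-s\sigma_{yy})I\big). \tag{18}$$
They give first $v_y,\sigma_{xy},\sigma_{yy},\varepsilon v_x\in X^1$, then $\sigma_{yy},\varepsilon v_y,\varepsilon^2v_x\in X^2$, and finally $\sigma_{xx}\in X^2$. The characteristic variables $\chi^\pm=v_x\pm\sigma_{xy}/\varepsilon$ therefore satisfy
$$s\chi^\pm\mp\varepsilon\partial_y\chi^\pm=\Gamma^\pm:=f_x+\operatorname{div}_x\sigma_{xx}\pm\varepsilon\nabla_xv_y\in X^2 .$$
Extend $\Gamma^-$ to $y<0$ with the same bounds, and set
$$\chi_r^\pm(y)=\varepsilon^{-1}\int_0^\infty e^{-st/\varepsilon}\,\Gamma^\pm(y\pm t)\,dt .$$
The kernel has $L^1$ norm at most $2$, so $\chi^\pm_r\in X^2$. Square integrability forces $\chi^+=\chi_r^+$, while $\chi^-=\chi_r^-+2BE$ for some $B(x)$. Hence $v_x^r$ and $\sigma^r_{xy}/\varepsilon$ lie in $X^2$.

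The bounds for $B$ follow from $B=v_x^+-(v_x^r)^-$ on $\Sigma$. Next,
$$\partial_yv_y^r=s\sigma_{yy}-\operatorname{div}_xv_x^r+2\varepsilon^2\operatorname{div}_xv_x\in X^1,$$
so $v_y^r\in X^2$. The bound for $\sigma_{xx}-\sigma_{yy}I$ follows from (18) and $\|E\|_{H^k(0,\infty)}\lesssim|\varepsilon|^{1/2-k}$.

Finally, $v^r\to v_0$ in $L^2$ by Lemma 1, and $v^r$ is bounded in $H^2(\Omega^\pm)$. Its traces therefore converge, and $B\to-\beta$. $\square$

Let $[\![\cdot]\!]_j$ be the value just above $y_j$ minus the value just below. For functions of $y>0$, extended by zero, define
$$\mathcal B(e,\chi)=\sum_{j\ge0}\Big(\int_{I_j}(se+\varepsilon e')\chi\,dy+\varepsilon[\![e]\!]_j\,\chi(y_j+0)\Big),\qquad|e|_J^2=\sum_{j\ge0}|[\![e]\!]_j|^2 .$$
Let $E_h$ be the one-dimensional upwind approximation of $E$. That is, $e=E-E_h$ satisfies $\mathcal B(e,\phi)=0$ for all piecewise polynomials $\phi\in L^2$ of degree $N$.

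**Lemma 4.** *For $\varepsilon\in S$ and piecewise $H^1$ functions $\chi$,*
$$\|E_h\|^2\le|\varepsilon|,\qquad\|e\|^2+|\varepsilon||e|_J^2\lesssim h,\qquad|\mathcal B(e,\chi)|\lesssim|\varepsilon|^{1/2}\|\chi\|_{1,h}.$$

*Proof.* By (5),
$$\operatorname{Re}\big(\varepsilon^{-1}\mathcal B(\phi,\bar\phi)\big)\ge\|\phi\|^2/(2|\varepsilon|)+\tfrac12|\phi|_J^2 .$$
The first bound follows, since $\mathcal B(E_h,\phi)=\varepsilon\phi(+0)$.

Let $\zeta$ be the $L^2$-projection error of $E$. Then $\|\zeta\|^2\le Ch\|E\|\|E'\|\lesssim h$, and the squares of its nodal traces sum to at most $Ch\|E'\|^2\lesssim h/|\varepsilon|$. Integration by parts gives $\mathcal B(\zeta,\phi)=-\varepsilon\sum_{j\ge1}\zeta(y_j-0)[\![\phi]\!]_j$. Coercivity, applied to $\zeta-e$, now gives the second bound.

On $I_j$, the function $se+\varepsilon e'$ is a polynomial. Testing with its conjugate shows that its norm is at most $C|\varepsilon|h^{-1/2}|[\![e]\!]_j|$. The trace inequality and the second bound give the third. $\square$

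*Proof of Theorem 3.*

*Step 1: the residual of the layer error.* We evaluate (9) at $Qe$, which has jumps only on the planes $y=y_j$. There, $(v-v^\dagger)_x$ equals $B[\![e]\!]_j$ in the element above and zero in the element below. This holds also on $\Sigma$, because $\sigma_{xy}=-\varepsilon v_x$.

Let $Z_0$ be the compressional impedance of the solid, and let $Z_j=1$ for $j\ge1$. Then $(v-v^\dagger)_y$ equals $Z_j\gamma[\![e]\!]_j/(1+Z_j)$ above and $-\gamma[\![e]\!]_j/(1+Z_j)$ below. Collecting terms gives, for every elementwise $H^1$ pair $p$,
$$a(Qe,p)=\int_\Sigma\mathcal B(e,\chi_p)\,dx+\Theta(p)+\Phi(p), \tag{19}$$
where
$$\begin{aligned}\chi_p&=B\cdot(w_x+\tau_{xy}/\varepsilon)+s^{-1}(\operatorname{div}B)\,\tau_{yy},\\ \Theta(p)&=\int_{\Omega^-}e\,\big(\nabla^sB:(\tau_{xx}-\tau_{yy}I)+2s\gamma w_y+\nabla\gamma\cdot\tau_{xy}\big),\\ \Phi(p)&=\sum_{j\ge0}\frac{[\![e]\!]_j}{1+Z_j}\int_\Sigma\gamma\,\big(Z_j[\![w_y]\!]_j-[\![\tau_{yy}]\!]_j\big)\,dx .\end{aligned}$$
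The jumps in $\Phi$ are normal components, whose weights in (11) are of order one. Lemma 4 thus gives
$$|\Theta(p)|\lesssim|\varepsilon|h^{1/2}|||p|||,\qquad|\Phi(p)|\lesssim(|\varepsilon|h)^{1/2}|||p|||. \tag{20}$$

The first term in (19) vanishes in two cases. For $p\in V_h$ it vanishes by the definition of $E_h$. For $p=Qe$ it vanishes because $\chi_{Qe}=0$. Since $\Theta(Qe)=O(|\varepsilon|^2\|e\|^2)$, we obtain
$$a(Qe,Qe)=\Phi(Qe)+O(|\varepsilon|^2h),\qquad|\Phi(Qe)|\lesssim|\varepsilon|^2|e|_J^2\lesssim|\varepsilon|h. \tag{21}$$

*Step 2: the remaining approximation error.* Put $q^*=q^r+QE_h$ and $\eta=q^*-Pq^*$, so that $q-Pq^*=\eta+Qe$. Because the mesh is extruded, $P(QE_h)=(P_xQ)E_h$, where $P_x$ is the $L^2$-projection on $\Sigma$.

By Lemmas 3 and 4 and the inverse inequality for $E_h$, the pair $\eta$ satisfies the hypotheses of Lemma 2, and $\|1_{\Omega^-}(\sigma_\eta)_{xy}/\varepsilon\|_{1,h}\lesssim h^2$. Multiplying the first- and second-order approximation bounds gives
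$$\|(I-P)(\sigma_{xx}-\sigma_{yy}I)\|_-^2\lesssim h|\varepsilon|^{3/2}\cdot h^2|\varepsilon|^{1/2}=|\varepsilon|^2h^3.$$
Hence $|||\eta|||\lesssim h^{3/2}$.

In $a(\eta,\eta)$, the mass terms are $O(|||\eta|||^2)$, the other volume terms are $O(h^2\cdot h)$, and the face terms are bounded as in Lemma 2. For $a(Qe,\eta)$ we use (19), (20) and Lemma 4, with the Cauchy–Schwarz inequality in $x$. The results are
$$|a(\eta,\eta)|\lesssim h^3,\qquad|a(Qe,\eta)|\lesssim|\varepsilon|^{1/2}h^2. \tag{22}$$

*Step 3: the upper bound.* The discrete function $\delta=q_h-Pq^*$ satisfies
$$a(\delta,p)=a(\eta+Qe,p)=a(\eta,p)+\Theta(p)+\Phi(p),\qquad p\in V_h. \tag{23}$$
By (11), (20) and Lemma 2, $|||\delta|||^2+|a(\delta,\delta)|\lesssim|\varepsilon|h+h^3$. Symmetry and Galerkin orthogonality give
$$F-F_h=a(q-q_h,q-q_h)=a(\eta+Qe,\eta+Qe)-a(\delta,\delta). \tag{24}$$
With (21) and (22), we conclude that
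$$|F-F_h|\lesssim|\varepsilon|h+h^3\qquad\text{on }S. \tag{25}$$
For $h^2\le\varepsilon\le\frac12$, Cauchy's estimate yields $|F'-F_h'|\lesssim h+h^3/\varepsilon\le2h$. For $0\le\varepsilon\le h^2$, the same bound follows from (17).

*Step 4: sharpness.* By assumption there is a real $s=s_0\ge2$ with $\hat\varphi(s)\operatorname{div}\beta\ne0$. Let $\varepsilon=\theta h$ with $\theta>0$ fixed. Since $|E_h(+0)|^2\le Ch^{-1}\|E_h\|^2\le C\theta$, we can choose $\theta$ so that $[\![e]\!]_0\ge\frac12$.

On $I_j$, let $\psi$ be the multiple of the Legendre polynomial of degree $N$ with $\psi(y_j+0)=\frac12[\![e]\!]_j$. Let $\delta^*$ be the pair with $v_x=0$, $v_y=\gamma\psi$ and $\sigma=\gamma\psi I$. Note that $\|\gamma\|_{H^k}\|\psi\|\lesssim h^{3/2}$.

We evaluate (9) at $\delta^*$ for $p\in V_h$. Up to $O(h^{3/2}\|p\|)$, the volume terms equal $-\int\gamma\psi'(w_y-\tau_{yy})$. On the plane $y=y_j$, $(v-v^\dagger)_y$ equals $(Z_j-1)\gamma[\![\psi]\!]_j/(1+Z_j)$ above and $-2\gamma[\![\psi]\!]_j/(1+Z_j)$ below. Integrating by parts and using $\psi\perp\mathbb P_{N-1}$, we find
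$$a(\delta^*,p)=\Phi(p)+O(h^{3/2}\|p\|).$$
Lemma 2 applies to $\delta^*-P\delta^*$. Comparison with (23) therefore gives $|||\delta-\delta^*|||\lesssim h^{3/2}$. Since $|||\delta|||\lesssim h$, it follows that $a(\delta,\delta)=\Phi(\delta^*)+O(h^{5/2})$. Now
$$\Phi(Qe)=\|\gamma\|^2\sum_{j\ge0}\frac{Z_j}{1+Z_j}[\![e]\!]_j^2,\qquad\Phi(\delta^*)=\|\gamma\|^2\frac{Z_0-1}{2(1+Z_0)}[\![e]\!]_0^2 .$$
Thus (21), (22) and (24) give
$$(F-F_h)(\theta h)=\frac{\theta^2h^2}{2s^2}\,\|\operatorname{div}B\|^2\,|e|_J^2+O(h^{5/2}).$$
By Lemma 3, $\liminf\|\operatorname{div}B\|\ge\|\operatorname{div}\beta\|>0$, so the right side is at least $ch^2$ for small $h$. On the other hand, letting $\varepsilon\to0$ in (25) gives $(F-F_h)(0)=O(h^3)$. Hence $|F'-F_h'|\ge ch$ at some point of $(0,\theta h)$. Apply (4) with $Y=h$ and $T$ large. $\square$

*Remark 4.* The shear wave is not approximated at all when $\varepsilon\ll h$, since then $\|e\|/\|E\|$ is close to one. The theorem rests on $\chi_{Qe}=0$: a column of upwind elements absorbs an outgoing shear wave with the exact impedance, whatever the resolution.

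### 3.3 Simplicial meshes

On triangles and tetrahedra, the discrete shear layer has to cross oblique faces. There it meets the penalty for compressional waves, which does not become small with $\varepsilon$.

**Theorem 4.** *Let $\Sigma$ be flat, and assume that the slip at $\varepsilon=0$ does not vanish identically on $\Sigma\times(0,\infty)$. For every $N\ge1$ and every family of simplicial meshes as in Section 2.4, there are a cost (3) and constants $c,\theta_0>0$ such that*
$$\liminf_{h\to0}|\mathcal J_h'(\theta h)-\mathcal J'(\theta h)|\ge c\,\theta\qquad\text{for all }0<\theta\le\theta_0 .$$

*Proof.* Fix a real $s=s_0\ge2$ with $\hat\varphi(s)\beta\neq0$. We show that $F_h''(0)\le-c/h$ for small $h$.

Split the functional (15) as $L=L_1+L_2+L_3$, with the three terms
$$\langle\beta,w^-\rangle_\Sigma,\qquad-\langle\beta,\xi'n\rangle_\Sigma,\qquad-\langle\beta,w^++z^{-1}\tau^+n\rangle_\Sigma .$$
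By (9), $\mathcal A_0^{-1}L_3$ is the dG approximation of the fluid-solid problem with no body force and with $(\sigma^+n)_\parallel=\beta$. That problem has a piecewise smooth solution, so the proof of (12) gives $\|\mathcal A_0^{-1}L_3\|\le C$. All terms of $(L,\mathcal A_0^{-1}L)$ that contain $L_3$ are therefore $O(h^{-1/2})$.

Let $\Lambda$ be the discrete field with $(\Lambda,w)=\langle\beta,w^-\rangle_\Sigma$ for all discrete $w$. It is parallel to $\Sigma$ and is supported on the *boundary simplices*, which are those in $\Omega^-$ with a face on $\Sigma$. The functional $L_2$ is represented by $-\operatorname{sym}(\Lambda\otimes n)$, whose squared norm is $\frac12\|\Lambda\|^2$. It acts on the block where $\mathcal A_0=-s/2$. If $w$ denotes the velocity of $\mathcal A_0^{-1}L_1$, then (16) becomes
$$\tfrac12F_h''(0)=(\Lambda,w)-\|\Lambda\|^2/s+O(h^{-1/2}).$$
The energy identity gives $(\Lambda,w)\ge s\|w\|_-^2+\frac12\|[w]\cdot n\|^2_{\mathcal F^-}$. Completing the square and using the discrete trace inequality, we obtain
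$$\|\Lambda\|^2/s-(\Lambda,w)\ge s\|w-\Lambda/s\|_-^2+\tfrac12\|[w]\cdot n\|_{\mathcal F^-}^2\ge ch\|[\Lambda]\cdot n\|^2_{\mathcal F^-}. \tag{26}$$

It remains to bound these normal jumps from below. On a boundary simplex, averaging over sections parallel to $\Sigma$ maps $\mathbb P_N$ to polynomials of degree $N$ in $y$. The lifting of a constant tangential vector therefore depends on $y$ only, and so it is divergence-free. Subtracting the face mean of $\beta$ gives
$$\|\operatorname{div}_h\Lambda\|\le Ch^{-1/2}\|\nabla\beta\|_\Sigma .$$

Group the boundary simplices by their vertex $\mathbf a$ off $\Sigma$. Let $\omega$ be the union of one group, and let $\Sigma_\omega$ be its base. Boundary simplices that share a face belong to the same group, so $\Lambda$ vanishes on the outer side of the lateral faces of $\omega$. Also $\Lambda\cdot n=0$ on $\Sigma$. Testing with constants and integrating by parts gives, with $\mathbf x=(x,y)$,
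$$\int_{\Sigma_\omega}\beta=\int_\omega\Lambda=-\int_\omega(\mathbf x-\mathbf a)\operatorname{div}_h\Lambda+\int_{\mathcal F^-\cap\bar\omega}(\mathbf x-\mathbf a)\,[\Lambda]\cdot n .$$
Since $\operatorname{diam}\omega\le2h$ and $|\Sigma_\omega|\ge ch^{d-1}$, it follows that
$$\sum_\omega|\Sigma_\omega|^{-1}\Big|\int_{\Sigma_\omega}\beta\Big|^2\le Ch^3\|\operatorname{div}_h\Lambda\|^2+Ch^2\|[\Lambda]\cdot n\|^2_{\mathcal F^-}.$$
The left side tends to $\|\beta\|_\Sigma^2>0$, and the first term on the right is $O(h^2)$. Thus (26) gives $F_h''(0)\le-c/h$.

Taylor's formula with (8), (16) and (17) now yields, for $\theta\le1$,
$$F_h'(\theta h)-F'(\theta h)\le-c\theta+C\theta^2+Ch .$$
Choose $\theta_0$ small, and apply (4) with $Y=h+\theta$ and $T$ large. $\square$

*Remark 5.* The conditions on the slip in Theorems 3 and 4 are easily met. If $f$ vanishes in the solid, is divergence-free in the fluid and has $f\cdot n=0$ on $\Sigma$, then $v_0=f/s$. The trace of such an $f$ can be any smooth, compactly supported tangential field.

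## 4 A distributed cost functional

The cost (2) sees the velocity only through linear measurements. The tests in [1, Section 4] use
$$\mathcal K(\varepsilon)=\int_0^T\|v(t)\|^2dt,$$
which also sees the kinetic energy inside the shear layer. Let $\mathcal K_h$ be its discrete counterpart.

**Proposition 5.** *In the setting of Section 2, $\mathcal K$ has a one-sided derivative at zero, and*
$$\mathcal K'(0)-\lim_{h\to0}\mathcal K_h'(0)=\int_0^T(T-t)\,\|[v](t)\|_\Sigma^2\,dt .$$

*Proof.* We have
$$\|v_\varepsilon\|^2-\|v_0\|^2=2(v_\varepsilon-v_0,v_0)+\|v_\varepsilon-v_0\|^2 .$$
In the time domain, Lemma 1 states that $v_\varepsilon(t)-v_0(t)=-\tilde\beta(\cdot,t-r/\varepsilon)+O(\varepsilon)$ in $L^2$, where $\tilde\beta$ now extends the time-dependent slip. Hence
$$\varepsilon^{-1}\|v_\varepsilon(t)-v_0(t)\|^2\to\int_0^t\|[v](t')\|_\Sigma^2\,dt'$$
uniformly on $[0,T]$. The time integral of this limit is the right side of the claim.

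The fields $v_0(t)$, $0\le t\le T$, form a bounded subset of $\mathcal D$, so they can serve as receivers. By (8) and (17),
$$\lim_{\varepsilon\to0}\varepsilon^{-1}(v_\varepsilon(t)-v_0(t),v_0(t))=(\partial_\varepsilon v_h(t)|_{\varepsilon=0},v_0(t))+O(h),$$
uniformly in $t$. Finally, at $\varepsilon=0$ we have $\mathcal K_h'=2\int_0^T(\partial_\varepsilon v_h,v_h)\,dt$. Here $\|\partial_\varepsilon v_h\|\le Ch^{-1/2}$ by (15), and $\|v_h-v_0\|\le Ch^{3/2}$ by (12). Replacing $v_h$ by $v_0$ thus costs $O(h)$, and the claim follows. $\square$

*Remark 6.* For $\varepsilon\ll h$, the upwind flux dissipates the energy that the true shear wave carries away. To first order in $\varepsilon$, seismograms cannot tell these two processes apart, but $\mathcal K$ can.

## 5 Conclusions

For the two-medium problem studied here, the face terms of the discretely exact dG gradient have a continuous counterpart. At a fluid they converge to the slip integral (7), which is the true shear-speed derivative of a seismogram cost. For a flat interface and extruded meshes, the discrete derivative is accurate to $O(h)$ for all shear speeds between zero and half the compressional speed, whether or not the shear waves are resolved. No polynomial degree improves this uniform order. Simplicial meshes give the correct limit at the fluid itself, but they can fail at shear speeds proportional to $h$.
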